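# An Exponential Dimension Factor in Integral Estimation over Worst-Case Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the mean of a function over a region $S$ from $T$ queries to a zero-order oracle with variance at most $\sigma^2$. The function is defined on $[-1,1]^d$, and its $k$-th derivative in each individual coordinate is bounded by $K$, where $k\ge3$. Fix $r\in[0,1)$ and $\varepsilon>0$, and let $m_0^d\le T\le d^{d/2}$ with $m_0=m_0(k,r,\varepsilon)$ large enough. We show that the minimax error for the worst region $[-r,r]^d\subseteq S\subseteq[-1,1]^d$, which may depend on $T$, lies between constant multiples of
$$\frac1{\sqrt T}\Big(\sigma+K\exp\big((\gamma_k(r)\pm\varepsilon)\,d\,T^{-2/d}\big)\Big).$$
The constant $\gamma_k(r)>0$ is given by a one-dimensional variational formula, and $0.84(1-r^2)\le\gamma_4(r)\le0.87(1-r^2)$. On the cube itself, the factor multiplying $K$ is $O(\sqrt d)$ in the same range. The lower bound uses truncated products of polynomials, and the upper bound uses an entropy power inequality.

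## 1 Introduction

Product rules such as Gaussian Quadrature treat one coordinate at a time, so their error is controlled by derivatives in the individual coordinates. Adams, Barik and Honorio [1] studied noisy integration under this assumption. They bounded the error of the two-point product Gauss rule on a cube for functions with $|\partial_i^4f|\le K$. They also stated a lower bound for any region containing an $\ell_\infty$ ball, and asked for better lower bounds and for matching methods when $K>0$.

This raises the question of how the error depends on the dimension when the region is only known to lie between two $\ell_\infty$ balls. The dimension factors stated in [1] need correction, and we do not use them. The factor $\sqrt d$ in their Theorem 1 conflicts with their Theorem 2 for large $d$; its proof replaces the absolute value of a sum by a sum of absolute values. Also, the Gauss rule misses the mean of $\frac K{24}\sum_ix_i^4$ over $[-1,1]^d$ by $dK/270$, so their bias bound lacks a factor $d$.

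For fixed $d$, optimal rates for smooth integrands are known both without noise [3] and with noise [4, 7, 14]. Dependence on $d$ has been studied for integration on the cube [10], integration on general domains [11], and uniform recovery [12]. Those classes also bound the function itself, so their errors never exceed one. The class of [1] has no such bound. Worst-case measures have been studied in connection with widths [13] and discrepancy [16]. We know of no earlier lower bound for this class with an exponential dimension factor at budgets far above $k^d$, the dimension of its polynomial null space.

We prove such a bound and show that its exponent is sharp. For fixed $r<1$ and $m_0^d\le T\le d^{d/2}$, the worst region between $[-r,r]^d$ and $[-1,1]^d$ multiplies $K/\sqrt T$ by $\exp((\gamma_k(r)\pm\varepsilon)dT^{-2/d})$. When $T=m^d$ for a large fixed $m$, this factor is exponential in $d$. On the same region, every deterministic method has exponentially large worst-case error. Thus no analogue of the Gauss rule's bias bound extends to all such regions, however close $r$ is to one. Finally, we give two consequences of the construction for the cube itself.

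## 2 Preliminaries

Let $Q=[-1,1]^d$, fix an integer $k\ge3$, and define
$$\mathcal F_K=\{f\in C^k(Q):\|\partial_i^kf\|_\infty\le K\text{ for }i=1,\dots,d\}.$$
The class in [1] corresponds to $k=4$. An oracle answers a query $x\in Q$ with a value $\phi(x,f)$ whose conditional mean, given the past, is $f(x)$ and whose conditional variance is at most $\sigma^2$.

We write $|x|$ for the Euclidean norm, $|S|$ for volume, and $\varphi_\tau$ for the centered Gaussian density with covariance $\tau^2I$. Maps of one variable act on vectors coordinatewise. The space of univariate polynomials of degree less than $k$ is $\mathcal P$, with the supremum norm on $[-1,1]$.

### 2.1 Expected Risk and Minimax Error

A region is a Borel set $S\subseteq Q$ of positive volume, known to the method. The target is $I_S(f)=|S|^{-1}\int_Sf$. Multiplying our bounds by $|S|$ gives the normalization of [1]. The minimax error is
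$$\mathrm{err}^*(S,T)=\inf_{\mathcal M}\ \sup_{f\in\mathcal F_K,\ \phi}\mathbf E\,|I_{\mathcal M}-I_S(f)|,$$
where $\mathcal M$ ranges over adaptive randomized methods that make at most $T$ queries in $Q$ and return $I_{\mathcal M}$. Restricting to methods without internal randomness defines $\mathrm{err}^{\det}(S,T)$.

Our lower bounds remain valid if the function is defined and queried only on $S$. Our upper bound queries only in $S$, but uses the derivative bound on all of $Q$.

### 2.2 The Exponent

For $-1<z<1$, the largest curvature of a polynomial peak at $z$ is
$$\kappa(z)=\max\{-p''(z):p\in\mathcal P,\ \|p\|_\infty=p(z)=1\}.$$
For a probability density $\nu$ on $[-1,1]$, let $h(\nu)=-\int\nu\ln\nu$ and $G(\nu)=\exp\int\nu\ln\kappa$. For $0\le r<1$, define
$$\gamma=\gamma_k(r)=\frac1{4\pi e}\sup_\nu\,G(\nu)\big(e^{2h(\nu)}-4r^2\big).\tag{1}$$

**Lemma 1.** *The function $\kappa$ extends continuously to $[-1,1]$, and $\kappa\ge1$. We have $\gamma>0$. The supremum in (1) is attained at $\nu=\kappa^{\beta/2}/Z$, where $Z=\int_{-1}^1\kappa^{\beta/2}$, for some $\beta\in(0,1]$ satisfying*
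$$Z^2w^{1-\beta}\le4\pi e\gamma+4r^2w\qquad\text{for all }w>0.\tag{2}$$

Appendix A proves the lemma. Appendix D shows that $\gamma_4(0)=0.869\ldots$ and $0.84(1-r^2)\le\gamma_4(r)\le0.87(1-r^2)$.

Throughout, $m=T^{1/d}$. The range $m_0^d\le T\le d^{d/2}$ is the same as $m_0\le m\le\sqrt d$, so increasing $m_0$ makes both $m$ and $d$ large. Constants $c,C,m_0$ may depend on $k,r,\varepsilon$. Constants implied by $O(\varepsilon)$ depend only on $k,r$.

## 3 Main Results

The first theorem is the lower bound.

**Theorem 1.** *Let $k\ge3$, $0\le r<1$ and $\varepsilon>0$. There are $c,m_0>0$ such that, whenever $m_0^d\le T\le d^{d/2}$, some region $S$ with $rQ\subseteq S\subseteq Q$ satisfies, for all $K,\sigma\ge0$,*
$$\mathrm{err}^*(S,T)\ge\frac c{\sqrt T}\Big(\sigma+Ke^{(\gamma-\varepsilon)dT^{-2/d}}\Big),$$
$$\mathrm{err}^{\det}(S,T)\ge c\Big(\frac\sigma{\sqrt T}+Ke^{(\gamma-\varepsilon)dT^{-2/d}}\Big).$$

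The next theorem shows that the constant $\gamma$ in the first bound cannot be increased. It needs only the volume of the inner cube.

**Theorem 2.** *Let $k\ge3$, $0\le r<1$ and $\varepsilon>0$. There are $C,m_0>0$ such that, whenever $m_0^d\le T\le d^{d/2}$, every region $S\subseteq Q$ with $|S|\ge(2r)^d$ satisfies*
$$\mathrm{err}^*(S,T)\le\frac C{\sqrt T}\Big(\sigma+Ke^{(\gamma+\varepsilon)dT^{-2/d}}\Big).$$
*The bound is attained by a linear, nonadaptive, randomized method that queries only in $S$ and does not use $K$ or $\sigma$. For $S=Q$, its error is also at most $C(\sigma+K\sqrt d)/\sqrt T$.*

Theorem 2 rests on two lemmas, proved with it in Appendix B. The first bounds the number of degrees of freedom that survive Gaussian smoothing. The bound involves a difference of squared volume radii, as (1) does.

**Lemma 2.** *Let $0\le a<b$ and $\varepsilon>0$. There is $\delta=\delta(a,b,\varepsilon)>0$ such that the following holds for all $d\ge1$ and $\tau>0$. Let $\mu$ be a measure on $\mathbb R^d$ of mass at most one with a bounded density, which is at most $a^{-d}$ if $a>0$. Let $U$ be a Borel set with $|U|\le b^d$. Then there is a subspace $V\subseteq L^2(\mu)$ with*
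$$\dim V\le\Big(\frac{b^2-a^2+\varepsilon}{2\pi e\tau^2}\Big)^{d/2}$$
*such that $\operatorname{dist}_{L^2(\mu)}(\varphi_\tau*g,V)\le2e^{-\delta d}$ whenever $|g|\le\mathbf 1_U$.*

The second lemma says that, after a change of variable, Gaussian smoothing can be undone on $\mathcal P$ at a cost of about $1+\tau^2/2$ in norm.

**Lemma 3.** *Let $0<\varepsilon<1$, and let $\beta,Z$ be as in Lemma 1. There are a compact interval $J$, a continuous periodic function $w:\mathbb R\to[1,\max\kappa]$, and a smooth map $X:\mathbb R\to[-1,1]$ such that*
$$X(J)=[-1,1],\qquad w\,(X')^2\le1+\varepsilon,\qquad\int_Jw^{(\beta-1)/2}\le(1+\varepsilon)Z.$$
*Moreover, for every sufficiently small $\tau>0$ there are a finite set $\mathcal Z_\tau\subset[-1,1]$ and Borel functions $\psi_z$ on $\mathbb R$, indexed by $z\in\mathcal Z_\tau$, with*
$$\sum_z|\psi_z|\le\Lambda_\tau:=1+(1+3\varepsilon)\frac{\tau^2}2,\qquad\sum_zp(z)\,\varphi_\tau*\psi_z=p\circ X\quad(p\in\mathcal P).$$

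Finally, the functions used for Theorem 1 give two statements about the cube.

**Theorem 3.** *For $k\ge3$ there is $c=c(k)>0$ such that the following hold for all $d$.*

*(a) Some $f\in\mathcal F_1$ has uniform distance at least $ce^{cd}$ on $Q$ from the polynomials of degree less than $k$ in each variable.*

*(b) Let $\delta\ge3$. Any estimator of $I_Q$ that uses a fixed set of nodes at pairwise Euclidean distances greater than $2\delta+2$ has worst-case error at least $cKe^{\delta^2/8}$ on $\mathcal F_K$, even without noise.*

The proof of Lemma 2 in [1] asserts a dimension-free pointwise approximation by coordinatewise cubics. Part (a) shows that any such approximation must lose an exponential factor. Hence the directional Whitney constant of the cube for the coordinate directions, as defined in [8], grows at least exponentially with $d$ in the uniform norm. Whitney constants for total degree are studied in [6].

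Part (b) applies to $m^d$ independent uniform nodes with $m$ fixed and $d$ large. With probability at least $1-2^{-d}$, every choice of weights for these nodes has exponentially large worst-case error. For $k=4$, the $2^d$ Gauss nodes give noiseless error at most $dK/270$.

## 4 Proof of Theorem 1: Information-Theoretic Lower Bound

We construct a constant multiple of $T$ tall bumps in $\mathcal F_1$, place the region where they are large, and apply Bakhvalov's random-sign argument [3]. It suffices to obtain the exponent $\gamma-O(\varepsilon)$ for all sufficiently small $\varepsilon$. The lemmas of this section are proved in Appendix A.

### 4.1 Defining the Function Space

A product of elements of $\mathcal P$ has zero $k$-th derivative in each coordinate, whatever its height. If we cut it off where it has decayed to a constant, the cutoff contributes only a constant to these derivatives.

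Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$.

**Lemma 4.** *For $0<\lambda\le1$ there is $c_0=c_0(k,\lambda)>0$ with the following property. Let $A>0$, let $u_1,\dots,u_d\in\mathcal P$ have norm at most one, and put*
$$\Pi(x)=\prod_iu_i(x_i),\qquad\Psi(x)=\frac12\sum_i\big(1-u_i(x_i)^2\big),\qquad g=c_0e^A\,\Pi\,\chi\Big(\frac{\Psi-A}\lambda\Big).$$
*Then $g\in\mathcal F_1$ and $|g|\le c_0e^A$. Also, $g=0$ where $\Psi\ge A$, and $g=c_0e^A\Pi$ where $|\Pi|\ge e^{\lambda-A}$.*

Let $s(x)=\int_{-1}^x\sqrt\kappa$ and $L=s(1)$. In the coordinate $s$, the sharpest peaks all have curvature one.

**Lemma 5.** *For $0<\varepsilon<1/10$ there are $\eta_0>0$ and polynomials $u_z\in\mathcal P$, $-1<z<1$, of norm at most one, with the following property. If $0<\eta\le\eta_0$, $x\in[-1,1]$ and $t=|s(x)-s(z)|$, then*
$$1-u_z(x)^2\ge(1-2\varepsilon)\min\{t,\eta\}^2.$$
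*If moreover $t\le\eta$, then $u_z(x)\ge e^{-(1+\varepsilon)t^2/2}$.*

### 4.2 Placing the Functions

Let $\nu$ be the maximizer in Lemma 1, and put
$$G=G(\nu),\qquad a=2r\sqrt G,\qquad b=e^{h(\nu)}\sqrt G.$$
Then $b^2-a^2=4\pi e\gamma$. Define two radii and a metric by
$$\rho=\frac1m\sqrt{\frac d{2\pi e}},\qquad R=(1-5\varepsilon)b\rho,\qquad R_0=(1+\varepsilon)^3(a+\varepsilon)\rho,$$
$$D(y,y')^2=\sum_i\min\{|y_i-y_i'|,\eta\}^2.$$
For small $\varepsilon$ we have $R_0<R$. The next lemma packs balls of radius $R$ with bounded overlap. Their cores of radius $R_0$ together have more volume than $rQ$.

**Lemma 6.** *There are $\eta\in(0,\eta_0]$, an integer $M$ and $m_0$, depending only on $k,r,\varepsilon$, such that the following holds for $d,m\ge m_0$. There are $4MT$ points $z_j\in(-1,1)^d$ and Borel sets $E_j\subseteq Q$ such that, with $B_j=\{x\in Q:D(s(x),s(z_j))\le R\}$:*

1. *No point lies in more than $M$ of the sets $B_j$.*
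2. *$E_j\cap B_l=\emptyset$ for $l\ne j$.*
3. *Every $x\in E_j$ satisfies $|s(x)-s(z_j)|\le R_0$ and $\|s(x)-s(z_j)\|_\infty\le\eta$.*
4. *All $E_j$ have the same volume $v>0$, and $4Tv\ge(1+\varepsilon)^d(2r)^d$.*

Since $E_j\subseteq B_j$, the sets $E_j$ are disjoint. Put
$$A=(1-2\varepsilon)R^2/2,\qquad A_0=(1+\varepsilon)R_0^2/2,\qquad\lambda=\min\{1,\gamma/2\}.$$
As $d/m^2\ge1$, for small $\varepsilon$ we have
$$A-A_0\ge(\gamma-O(\varepsilon))\,d/m^2\ge\lambda.\tag{3}$$

Let $g_j$ be the function of Lemma 4 whose $i$-th factor is the polynomial $u_{z_{j,i}}$ of Lemma 5. Outside $B_j$, Lemma 5 gives $\Psi\ge A$. On $E_j$, it gives $\Pi\ge e^{-A_0}\ge e^{\lambda-A}$. Therefore
$$g_j=0\text{ outside }B_j,\qquad|g_j|\le c_0e^A,\qquad g_j\ge c_0e^{A-A_0}\text{ on }E_j.\tag{4}$$

### 4.3 Defining the Region

Properties 1 and 4 give
$$\sum_j|B_j\cap rQ|\le M(2r)^d\le4MT(1+\varepsilon)^{-d}v.$$
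Hence at least $N=2MT$ indices satisfy $|B_j\cap rQ|\le2(1+\varepsilon)^{-d}v$. Keep $N$ of them, relabel, and set
$$S=rQ\cup E_1\cup\dots\cup E_N.$$
For large $d$, we have $|S|\le2Nv$.

By property 2, the support of $g_j$ meets $S$ only within $E_j\cup rQ$. Thus (4) gives
$$\int_Sg_j\ge c_0v\big(e^{A-A_0}-2(1+\varepsilon)^{-d}e^A\big)\ge\tfrac12c_0ve^{A-A_0}.$$
The last step holds for large $m_0$, because $A_0\le Cd/m^2$. We conclude that
$$I_S(g_j)\ge\frac{c_0e^{A-A_0}}{4N}\qquad(j=1,\dots,N).\tag{5}$$

### 4.4 Concluding the Proof of Theorem 1

By property 1, $f_\alpha=\frac KM\sum_j\alpha_jg_j$ belongs to $\mathcal F_K$ for every $\alpha\in[-1,1]^N$. Draw $\alpha$ uniformly from $\{-1,1\}^N$ and use the noiseless oracle. With each query $x$, also reveal every $\alpha_j$ for which $x\in B_j$.

After $T$ queries, at least $N/2$ signs remain hidden. Given the revealed information and the method's randomness, they are independent and uniform. A symmetric random variable $Y$ satisfies $\mathbf E|Y-t|\ge\mathbf E|Y|$ for all $t$. Khintchine's inequality and (5) therefore give
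$$\mathrm{err}^*(S,T)\ge\frac KM\cdot\frac1{\sqrt3}\sqrt{\frac N2}\cdot\frac{c_0e^{A-A_0}}{4N}\ge\frac{cKe^{A-A_0}}{\sqrt T}.$$

For a deterministic method, run it on the zero function with the noiseless oracle. At least $N/2$ sets $B_j$ contain no query. Set $\alpha_j=1$ for these indices and $\alpha_j=0$ otherwise. The method gives the same answer on $f_\alpha$ and $-f_\alpha$, so
$$\mathrm{err}^{\det}(S,T)\ge\frac{Kc_0e^{A-A_0}}{8M}.$$

Finally, for $\sigma>0$, take Gaussian noise and the two constant functions $\pm\sigma/(2\sqrt T)$. The laws of the observations have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. Every method thus has error at least $\sigma/(4\sqrt T)$ on one of the two. Combining these bounds with (3) proves the theorem. ∎

## 5 Concluding Remarks

Theorems 1 and 2 identify the exponent of the worst-region minimax error as $m=T^{1/d}$ becomes large with $m\le\sqrt d$. They do not give its exact value for a fixed $m$. We also do not know the sharp exponent for deterministic methods. Finally, the hard region comes from a random packing and depends on $T$. Whether a convex region can force an exponential factor remains open.

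## A Proof of Lemmas Used in Theorem 1

We repeatedly use that all derivatives are uniformly bounded on the unit ball of the finite-dimensional space $\mathcal P$.

### A.1 Proof of Lemma 1

The function $\kappa$ is even and bounded. The polynomial $1-(x-z)^2/2$ shows that $\kappa\ge1$.

If $p$ is admissible at $z$ and $z<z'<1$, then $p\big(-1+\frac{1+z}{1+z'}(x+1)\big)$ is admissible at $z'$. Hence $(1+z)^2\kappa(z)$ is nondecreasing. By symmetry, $(1-z)^2\kappa(z)$ is nonincreasing. Together these facts give continuity on $(-1,1)$ and finite limits at $\pm1$. The uniform density in (1) gives $\gamma>0$.

Let $\nu_\beta\propto\kappa^{\beta/2}$. The continuous function $(1-\beta)e^{2h(\nu_\beta)}$ equals $4$ at $\beta=0$ and $0$ at $\beta=1$. Choose $\beta\in(0,1]$ where it equals $4r^2$. Write $H=e^{2h(\nu_\beta)}$ and $G=G(\nu_\beta)$, and put $\Gamma=G(H-4r^2)=\beta HG$.

Direct computation gives $Z^2=HG^\beta$. By the weighted AM–GM inequality,
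$$Z^2w^{1-\beta}\le H\big(\beta G+(1-\beta)w\big)=\Gamma+4r^2w.$$
For any density $\nu$, nonnegativity of $\mathrm{KL}(\nu\|\nu_\beta)$ gives
$$G(\nu)e^{2h(\nu)}\le Z^2G(\nu)^{1-\beta}\le\Gamma+4r^2G(\nu).$$
Thus $\nu_\beta$ is a maximizer, $\Gamma=4\pi e\gamma$, and (2) holds. ∎

### A.2 Proof of Lemma 4

The inequality $|u|\le e^{-(1-u^2)/2}$ gives $|\Pi|\le e^{-\Psi}$. This proves all assertions except $g\in\mathcal F_1$.

Expand $\partial_i^kg$ by the Leibniz rule. Since $u_i^{(k)}=0$, every nonzero term contains a derivative of the cutoff. Such terms vanish unless $A-\lambda\le\Psi\le A$. At those points,
$$e^A\prod_{l\ne i}|u_l(x_l)|\le e^{A-\Psi+1/2}\le e^{3/2}.$$
The remaining factors involve only $u_i$, $\chi$, their derivatives and powers of $1/\lambda$. They are bounded in terms of $k$ and $\lambda$, so a small enough $c_0$ gives $|\partial_i^kg|\le1$. ∎

### A.3 Proof of Lemma 5

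Let $p_z$ attain $\kappa(z)$, and put
$$u_z(x)=(1-\varepsilon)p_z(x)+\varepsilon\big(1-(x-z)^2/4\big).$$
Then $u_z(z)=1$, $u_z'(z)=0$ and $|u_z(x)|\le1-\varepsilon(x-z)^2/4$. Also $-u_z''(z)=\theta_z\kappa(z)$ with $\theta_z\in[1-\varepsilon,1]$.

Taylor's formula and uniform continuity of $\kappa$ give
$$u_z(x)=1-\tfrac12\theta_zt^2+o(t^2)$$
as $|x-z|\to0$, uniformly in $z$. Hence there is $\eta_1>0$ such that, for $|x-z|\le\eta_1$, we have $1-u_z(x)^2\ge(1-2\varepsilon)t^2$ and $u_z(x)\ge e^{-(1+\varepsilon)t^2/2}$.

For $|x-z|>\eta_1$, we have $1-u_z(x)^2\ge\varepsilon\eta_1^2/4$. Since $t\ge|x-z|$, the choice $\eta_0=\sqrt\varepsilon\,\eta_1/2$ proves both claims. ∎

### A.4 Proof of Lemma 6

We work in $s(Q)=[0,L]^d$ and use random coding with expurgation, as in list decoding [9].

**The set of centers.** The image of $\nu$ under $s$ has a continuous positive density, with entropy $h(\nu)+\frac12\ln G=\ln b$. Under it, $\ln\tilde\kappa$ has mean $\ln G$, where $\tilde\kappa=\kappa\circ s^{-1}$.

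Condition this density on $(\eta,L-\eta)$. For small $\eta$, this changes both quantities arbitrarily little, and $\ln\tilde\kappa$ varies arbitrarily little over distance $\eta$. Apply the law of large numbers to the $d$-fold product of the conditioned density. For large $d$, we obtain a Borel set $\mathcal T\subseteq(\eta,L-\eta)^d$ of probability at least $1/2$ on which the product density is at most $\frac12((1-\varepsilon)b)^{-d}$, and for which
$$\prod_i\tilde\kappa(y_i)^{1/2}\le\big((1+\varepsilon)\sqrt G\big)^d\qquad\text{on }\mathcal T+[-\eta,\eta]^d.\tag{6}$$
In particular, $|\mathcal T|\ge((1-\varepsilon)b)^d$.

**The cores.** Let $E=\{y:|y|\le R_0,\ \|y\|_\infty\le\eta\}$. Condition a standard normal variable on a bounded symmetric interval, chosen so large that its entropy exceeds $\ln(\sqrt{2\pi e}/(1+\varepsilon))$. Its variance is less than one.

For large $d$, with probability at least $1/2$, a vector of $d$ independent copies has norm at most $\sqrt d$ and density at most $((1+\varepsilon)/\sqrt{2\pi e})^d$. For large $m$, scaling these outcomes by $R_0/\sqrt d$ puts them in $E$. Thus
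$$|E|\ge\frac{\big((1+\varepsilon)^2(a+\varepsilon)\big)^d}{2T}.\tag{7}$$

**The balls.** Put $R'=(1-4\varepsilon)b\rho$ and $t=d/(2R'^2)$, so $t$ is a constant multiple of $m^2$. For large $m$, every $D$-ball of radius $R'$ in $[0,L]^d$ has volume at most
$$e^{tR'^2}\Big(\sqrt{\pi/t}+Le^{-t\eta^2}\Big)^d\le\Big(\frac{(1-3\varepsilon)b}m\Big)^d.$$
A uniform point of $\mathcal T$ therefore lies in a given such ball with probability at most $(1-\varepsilon)^d/T$.

Divide $[0,L]^d$ into equal cubic cells with side between $\varepsilon b/(10m)$ and $\varepsilon b/(5m)$. Their diameters are at most $R'-R$, because $\sqrt{2\pi e}<5$. Comparing volumes shows that a $D$-ball of radius $R$ meets at most $(10/\varepsilon)^d$ cells.

**Expurgation.** Choose $M$ with $(10/\varepsilon)(1-\varepsilon)^M\le1/2$, and draw $8MT$ independent uniform points $Y_j$ from $\mathcal T$. Call $j$ bad if either of the following occurs:

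- More than half of $Y_j+E$ is covered by the $R$-balls around the other points.
- Some cell meeting the $R$-ball around $Y_j$ has its center within $D$-distance $R'$ of at least $M$ other points.

Condition on $Y_j$. By Markov's inequality and a union bound, the probability that $j$ is bad is at most
$$16M(1-\varepsilon)^d+(10/\varepsilon)^d\big(8M(1-\varepsilon)^d\big)^M\le16M(1-\varepsilon)^d+(8M)^M2^{-d}.$$
This is at most $1/2$ for large $d$. Fix an outcome with at least $4MT$ good indices, keep $4MT$ of them, and put $z_j=s^{-1}(Y_j)$.

If a point lay in $M+1$ of the retained balls, its cell would make each of those indices bad. This proves property 1.

By (6) and (7), the preimage under $s$ of the uncovered part of $Y_j+E$ has volume at least
$$v=\frac1{4T}\Big(\frac{(1+\varepsilon)(a+\varepsilon)}{\sqrt G}\Big)^d.$$
Take $E_j$ to be a Borel subset of it with volume exactly $v$. Properties 2–4 follow. ∎

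## B Proof of Theorem 2: Sample Complexity Upper Bound

### B.1 Proof of Lemma 2

For $\theta>0$ and $F\ge0$ on $\mathbb R^d$, put
$$N_\theta(F)=\Big(\int F^{1+\theta}\Big)^{-2/(d\theta)},\qquad c_\theta=\frac{(1+\theta)^{1/\theta}}e<1.$$
The Rényi entropy power inequality of Bobkov and Chistyakov [5, Theorem I.1], restated in [15, (8)–(9)], says that probability densities $F_1,F_2$ satisfy
$$N_\theta(F_1*F_2)\ge c_\theta\big(N_\theta(F_1)+N_\theta(F_2)\big).$$
Since $N_\theta(\varphi_\tau)=2\pi e\tau^2c_\theta$, it gives
$$N_\theta(F*\varphi_\tau)\ge c_\theta\big(N_\theta(F)+2\pi e\tau^2c_\theta\big).\tag{8}$$
This also holds when $\int F\le1$. Indeed, scaling $F$ down multiplies both $N_\theta(F)$ and $N_\theta(F*\varphi_\tau)$ by the same factor, which is at least one.

We count the large eigenvalues of a sub-Markov operator through its powers, an idea also used in [2]. On $U$, put $\omega=\max\{\varphi_\tau*\mu,\ b^{-d}\}$, so that $\int_U\omega\le2$. Define $\mathcal Hg=\varphi_\tau*(g\mathbf 1_U)$. By Jensen's inequality, $\mathcal H$ is a contraction from $L^p(U,\omega)$ to $L^p(\mu)$ for every $p\ge1$. For $p=2$, its adjoint is $\mathcal H^*g=(\varphi_\tau*(g\mu))/\omega$.

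The operator $P=\mathcal H\mathcal H^*$ is positive semidefinite and satisfies $P1\le1$. Its kernel with respect to $\mu$ is bounded, nonnegative and symmetric, so $P$ is compact. Let $P_j(x,x')$ be the kernel of $P^j$. Define
$$t_0=0,\qquad t_{j+1}=\frac{c_\theta}{b^2}\big(a^2t_j+2\pi e\tau^2c_\theta\big).$$
We claim that
$$\int P_j(x,\cdot)^{1+\theta}\,d\mu\le t_j^{-d\theta/2}\qquad\text{for all }x\text{ and }j\ge1.\tag{9}$$

To see this, write $P_{j+1}(x,\cdot)=\mathcal H(F/\omega)$. Here $F=\varphi_\tau(x-\cdot)$ if $j=0$, and $F=\varphi_\tau*(P_j(x,\cdot)\mu)$ otherwise. The contraction property gives
$$\int P_{j+1}(x,\cdot)^{1+\theta}\,d\mu\le\int_UF^{1+\theta}\omega^{-\theta}\le\big(N_\theta(F)/b^2\big)^{-d\theta/2}.$$
For $j=0$, we have $N_\theta(F)\ge b^2t_1$ directly. For $j\ge1$, the measure $P_j(x,\cdot)\mu$ has mass at most one. The induction hypothesis and the bound on the density of $\mu$ give $N_\theta(P_j(x,\cdot)\mu)\ge a^2t_j$. Then (8) gives $N_\theta(F)\ge b^2t_{j+1}$, which proves (9).

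The ratio $t_j/(2\pi e\tau^2)$ does not depend on $d$ or $\tau$, and it converges to $c_\theta^2/(b^2-c_\theta a^2)$. Also $c_\theta\to1$ as $\theta\to0$. We can therefore fix $\theta\le1/2$ and $j$, depending only on $a,b,\varepsilon$, with
$$t_j\ge\frac{2\pi e\tau^2}{b^2-a^2+\varepsilon/2}.$$
Let $n$ be the dimension bound in the lemma. Then $n\ge t_j^{-d/2}e^{2\delta_1d}$ for some $\delta_1=\delta_1(a,b,\varepsilon)>0$.

Split $P_j$ according to whether its value exceeds $ne^{-\delta_1d}$. The upper part is symmetric, and by (9) its row integrals are at most $e^{-\theta\delta_1d}$. Schur's test gives the same bound for its operator norm. The lower part has squared Hilbert–Schmidt norm at most $ne^{-\delta_1d}$. Hence the eigenvalue $\lambda_*$ of $P$ with index $\lfloor n\rfloor+1$, in decreasing order, satisfies
$$\lambda_*^j\le e^{-\theta\delta_1d}+e^{-\delta_1d/2}\le2e^{-\theta\delta_1d}.$$

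Let $V$ be spanned by the first $\lfloor n\rfloor$ eigenfunctions. For $|g|\le\mathbf 1_U$,
$$\operatorname{dist}(\mathcal Hg,V)\le\sqrt{\lambda_*}\,\|g\|_{L^2(U,\omega)}\le2e^{-\theta\delta_1d/(2j)}.\qquad∎$$

### B.2 Proof of Lemma 3

Let $J=[-\eta,L+\eta]$ with $2\eta=\varepsilon Z$. Let $X_0$ equal $s^{-1}$ on $[0,L]$, $-1$ on $[-\eta,0]$, and $1$ on $[L,L+\eta]$. Extend it periodically by reflection in the endpoints of $J$, and put $w=\kappa\circ X_0$. Then $X_0$ is Lipschitz and $w(X_0')^2\le1$ almost everywhere. A change of variables gives $\int_Jw^{(\beta-1)/2}\le Z+2\eta$.

Convolve $X_0$ with an even, smooth probability density of sufficiently small support. The result $X_1$ still has range $[-1,1]$. By uniform continuity, both $w(X_1')^2$ and $\kappa(X_1)(X_1')^2$ are at most $1+\varepsilon/2$. Where $|X_1|=1$, the function $X_0$ is constant on the support of the shifted mollifier, so $X_1''=0$.

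The Fourier partial sums of $X_1$ converge in $C^2$ and keep its reflection symmetry. Take one of high order and rescale its values affinely to have range $[-1,1]$. We obtain a trigonometric polynomial $X$ with $X(J)=[-1,1]$ and
$$w(X')^2\le1+\varepsilon,\qquad\kappa(X)(X')^2\le1+\varepsilon,\qquad|X''|\le k^{-2}\text{ where }|X|=1.$$

Let $p\in\mathcal P$ have norm at most one, put $F=p\circ X$, and suppose $F(y)=1$. There are two cases:

- If $|X(y)|<1$, then $p'(X(y))=0$, so $F''(y)\ge-\kappa(X(y))X'(y)^2\ge-(1+\varepsilon)$.
- If $|X(y)|=1$, then $X'(y)=0$. Markov's bound $\|p'\|_\infty\le(k-1)^2$ gives $F''(y)\ge-1$.

By compactness, there is $\eta'>0$, independent of $p$ and $y$, such that $F(y)\ge1-\eta'$ implies $F''(y)\ge-(1+\frac32\varepsilon)$.

The functions $F$ are trigonometric polynomials of bounded degree. So there is a trigonometric polynomial $F_\tau$, linear in $p$, with $\varphi_\tau*F_\tau=F$, and uniformly
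$$F_\tau=F-\tfrac12\tau^2F''+O(\tau^4).$$
Treat separately the points where $F\ge1-\eta'$ and the other points, and then replace $p$ by $-p$. For small $\tau$, this gives
$$\|F_\tau\|_\infty\le\big(1+(1+2\varepsilon)\tau^2/2\big)\|p\|_\infty.$$

For a fine enough finite set $\mathcal Z_\tau$, the right side is at most $\Lambda_\tau\max_{\mathcal Z_\tau}|p|$ for all $p\in\mathcal P$. By the Hahn–Banach theorem, for each $y$ there are coefficients with
$$F_\tau(y)=\sum_z\psi_z(y)p(z)\quad(p\in\mathcal P),\qquad\sum_z|\psi_z(y)|\le\Lambda_\tau.$$
A solution of minimal $\ell_1$ norm can be supported on $k$ nodes, and those nodes determine it continuously in $y$. Choosing the first admissible $k$-subset in a fixed order makes the $\psi_z$ Borel. ∎

### B.3 Proof of Theorem 2

It again suffices to obtain the exponent $\gamma+O(\varepsilon)$ for small $\varepsilon$. Let $\mu$ be the uniform probability measure on $S$.

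**Step 1: Approximating by a Gaussian convolution.** Let $\ell(x)=\min\{y\in J:X(y)=x\}$, a Borel right inverse of $X$. For bounded $f$ on $Q$, define
$$\mathcal B_\tau f(y)=\sum_{z\in\mathcal Z_\tau^d}f(z)\prod_i\psi_{z_i}(y_i),\qquad\mathcal A_\tau f=(\varphi_\tau*\mathcal B_\tau f)\circ\ell.$$
Then $\|\mathcal B_\tau f\|_\infty\le\Lambda_\tau^d\|f\|_\infty$.

In one dimension, $\mathcal A_\tau f(x)=\sum_z\alpha_zf(z)$, where the weights reproduce $\mathcal P$ at $x$ and $\sum_z|\alpha_z|\le\Lambda_\tau$. They sum to one, so the negative weights have total size at most $(\Lambda_\tau-1)/2$. Since $k\ge3$, we also have $\sum_z\alpha_z(z-x)^2=0$. Therefore
$$\sum_z|\alpha_z|(z-x)^2\le4(\Lambda_\tau-1).$$
Taylor's formula at $x$ now gives
$$|\mathcal A_\tau f(x)-f(x)|\le\frac{2^k}{k!}(\Lambda_\tau-1)\|f^{(k)}\|_\infty\le2(\Lambda_\tau-1)\|f^{(k)}\|_\infty.$$
Telescoping over the coordinates yields, for $f\in\mathcal F_K$,
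$$\|f-\mathcal A_\tau f\|_\infty\le2K(\Lambda_\tau-1)\sum_{i=0}^{d-1}\Lambda_\tau^i\le2K\Lambda_\tau^d.\tag{10}$$

**Step 2: Applying Lemma 2.** Put $W(y)=\prod_iw(y_i)^{1/d}$ and $w_l=(1+\varepsilon)^l$. Partition $J^d$ into at most $C$ sets
$$J_l=\{y\in J^d:w_l\le W(y)<w_{l+1}\},\qquad1\le w_l\le\max\kappa.$$
Let $\tilde\mu$ be the image of $\mu$ under $\ell$. Since $\tilde\mu(E)\le\mu(X(E))$, its density is at most $|S|^{-1}\prod_i|X'(y_i)|$. Its restriction to $J_l$ thus satisfies the hypothesis of Lemma 2 with
$$a_l^2=4r^2w_l/(1+\varepsilon).$$

Let $U_l$ be the open Euclidean $2\tau\sqrt d$-neighborhood of $J_l$. To bound its volume, define on $\mathbb R$
$$\zeta(y)=w(y)^{(\beta-1)/2}e^{-t\operatorname{dist}(y,J)},$$
with $t$ so large that $\int\zeta\le(1+2\varepsilon)Z$. The function $\ln\zeta$ is uniformly continuous, so $|\ln\zeta(y)-\ln\zeta(y')|\le\varepsilon+C|y-y'|$. For small $\tau$, the Cauchy–Schwarz inequality then gives
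$$\prod_i\zeta(y_i)\ge e^{-2\varepsilon d}\,w_{l+1}^{(\beta-1)d/2}\qquad\text{on }U_l.$$
Integrating and using (2), we obtain
$$|U_l|^{2/d}\le e^{4\varepsilon}(1+2\varepsilon)^2Z^2w_{l+1}^{1-\beta}\le a_l^2+\Gamma_\varepsilon,$$
where $\Gamma_\varepsilon=4\pi e\gamma+O(\varepsilon)$ is positive and independent of $l,d,\tau$.

Now choose
$$\tau^2=\frac{(1+\varepsilon)^2(\Gamma_\varepsilon+\varepsilon)}{2\pi e\,m^2},$$
which is as small as required when $m_0$ is large. This choice gives
$$\Lambda_\tau^d\le e^{(\gamma+O(\varepsilon))d/m^2}.\tag{11}$$

Apply Lemma 2 on each $J_l$ with $b_l^2=a_l^2+\Gamma_\varepsilon$. Each resulting space has dimension at most $T(1+\varepsilon)^{-d}$. A standard Gaussian vector has norm at least $2\sqrt d$ with probability at most $e^{-d/2}$. Hence replacing a bounded $g$ by $g\mathbf 1_{U_l}$ changes $\varphi_\tau*g$ on $J_l$ by at most $e^{-d/2}\|g\|_\infty$.

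Take the direct sum of these spaces and compose with $\ell$. We obtain $V'\subseteq L^2(\mu)$ of dimension at most $CT(1+\varepsilon)^{-d}$, and $\delta=\delta(k,r,\varepsilon)>0$, such that every bounded $f$ satisfies
$$\operatorname{dist}_{L^2(\mu)}(\mathcal A_\tau f,V')\le Ce^{-\delta d}\Lambda_\tau^d\|f\|_\infty.\tag{12}$$

**Step 3: Removing the dependence on $\|f\|_\infty$.** Fix a small $\tau_1$ with $\Lambda_{\tau_1}^2\le e^\delta$, and let $V_0$ be the range of $\mathcal A_{\tau_1}$. For large $m_0$, we have $\tau\le\tau_1$ and $\dim V_0\le(\#\mathcal Z_{\tau_1})^d\le T(1+\varepsilon)^{-d}$. Put
$$V=V_0+\mathcal A_\tau V_0+V'\subseteq L^2(\mu),\qquad n=\dim V\le CT(1+\varepsilon)^{-d}.$$
For $f\in\mathcal F_K$, write
$$f=(f-\mathcal A_\tau f)+\mathcal A_\tau\mathcal A_{\tau_1}f+\mathcal A_\tau(f-\mathcal A_{\tau_1}f).$$
The middle term lies in $V$. By (10) and (12),
$$\Delta:=\operatorname{dist}_{L^2(\mu)}(f,V)\le2K\Lambda_\tau^d+CKe^{-\delta d}\Lambda_\tau^d\Lambda_{\tau_1}^d\le CK\Lambda_\tau^d.\tag{13}$$

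**Step 4: The method.** We learn $f$ in $V$ by iterated importance sampling, following the idea of [17]. The result then serves as a control variate.

Let $n_0$ be the dimension of $V_0$ restricted to $S$. Choose $n_0$ points of $S$ at which the absolute determinant of a basis is at least half its supremum. By Cramer's rule, the corresponding Lagrange functions are bounded by $2$ on $S$. Interpolate one oracle value at each point to obtain $\hat f_0\in V_0$. By (10),
$$\big(\mathbf E\|f-\hat f_0\|_{L^2(\mu)}^2\big)^{1/2}\le(1+2n_0)\,2K\Lambda_{\tau_1}^d+2n_0\sigma.$$
Thus $\mathbf E\|f-\hat f_0\|^2\le C_1^d(K^2+\sigma^2)$ for some $C_1=C_1(k,r,\varepsilon)\ge2$.

Let $v_1,\dots,v_n$ be an orthonormal basis of $V$, and put $q=\frac1n\sum_lv_l^2$. Given $\hat f_j\in V$, draw $2n$ fresh independent points $x_t$ from $q\,d\mu$ and set
$$\hat f_{j+1}=\hat f_j+\sum_{l=1}^n\Big(\frac1{2n}\sum_{t=1}^{2n}\frac{\big(\phi(x_t,f)-\hat f_j(x_t)\big)v_l(x_t)}{q(x_t)}\Big)v_l.$$
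The conditional mean of $\hat f_{j+1}$ is the orthogonal projection of $f$ onto $V$. Summing the variances of its coefficients gives
$$\mathbf E\|f-\hat f_{j+1}\|^2\le\Delta^2+\tfrac12\big(\mathbf E\|f-\hat f_j\|^2+\sigma^2\big).$$
After $\lceil d\log_2C_1\rceil$ rounds, the output $\hat f$ satisfies $\mathbf E\|f-\hat f\|^2\le2\Delta^2+2\sigma^2+K^2$. The number of queries used is at most $CdT(1+\varepsilon)^{-d}$, which is at most $T/2$ for large $d$.

Finally, draw $T'=\lfloor T/2\rfloor$ fresh points from $\mu$ and return
$$\int\hat f\,d\mu+\frac1{T'}\sum_{t=1}^{T'}\big(\phi(x_t,f)-\hat f(x_t)\big).$$
This estimator has mean squared error at most $(2\Delta^2+3\sigma^2+K^2)/T'$. Equations (11) and (13) give the main bound.

If $S=Q$, let $P_i$ be the orthogonal projection onto functions that are polynomials of degree less than $k$ in $x_i$. These projections commute, and Taylor's formula gives $\|f-P_if\|\le K$. The space $V_0$ contains all polynomials of degree less than $k$ in each variable, because $\mathcal A_{\tau_1}$ reproduces them. Hence
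$$\Delta^2\le\|f-P_1\cdots P_df\|^2\le\sum_i\|f-P_if\|^2\le dK^2,$$
which gives the last assertion. ∎

## C Proof of Theorem 3: Consequences for the Cube

For $z\in Q$ and $\delta>0$, apply Lemma 4 with $u_i(x)=1-(x-z_i)^2/4$ and $A=\delta^2/8\ge\lambda$. Then $\Psi(x)\ge|x-z|^2/8$. The resulting $g_z\in\mathcal F_1$ is supported in the Euclidean $\delta$-ball around $z$, and
$$g_z(z)=c_0e^A,\qquad0\le g_z(x)\le c_0e^A\big(1-(x_1-z_1)^2/4\big).$$
We also use that a Euclidean ball of radius $t\sqrt d/5$ has volume less than $t^d$.

**(a)** By this volume bound, we can choose $k^d+1$ points $z_j\in Q$ at pairwise distances greater than $\sqrt d/(5k)$. Take $\delta=\sqrt d/(10k)$ and $\lambda=1/(800k^2)$, so that $A=\lambda d$.

The polynomials in question form a space of dimension $k^d$. So there are coefficients with $\sum_j|\alpha_j|=1$ and $\sum_j\alpha_jp(z_j)=0$ for all such $p$. The supports of the $g_{z_j}$ are disjoint, so $f=\sum_j\operatorname{sgn}(\alpha_j)g_{z_j}$ belongs to $\mathcal F_1$. Then
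$$\|f-p\|_\infty\ge\sum_j\alpha_j(f-p)(z_j)=c_0e^{\lambda d}.$$

**(b)** Let $z_j$ be the nodes and take $\lambda=1$. The function $f=c_0e^A-\sum_jg_{z_j}$ belongs to $\mathcal F_1$ and vanishes at every node.

A segment in $Q$ parallel to the first axis has length at most $2$, so it meets at most one of the supports. The mean of $(x_1-z_{j,1})^2$ over $[-1,1]$ is at least $1/3$. Hence $I_Q(f)\ge c_0e^A/12$. The estimator cannot distinguish $Kf$ from $-Kf$, which proves (b). ∎

For the remark after Theorem 3, take $T=m^d$ independent uniform nodes. The probability that some pair is within distance $\sqrt d/(5m^2)$ is at most $T^2(2m^2)^{-d}=2^{-d}$.

## D Computing the Exponent for Fourth Derivatives

For $k=4$, a polynomial admissible at $z$ has the form $p(x)=1-(x-z)^2q(x)$. Here $q$ is affine, $0\le q(x)\le2/(x-z)^2$ on $[-1,1]$, and $-p''(z)=2q(z)$. We claim that
$$\kappa(z)=\begin{cases}4(1+3z^2)/(1-z^2)^2,&|z|\le1/3,\\3/(1-|z|)^2,&1/3\le|z|\le1/2,\\27/(1+|z|)^2,&1/2\le|z|\le1.\end{cases}$$
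By symmetry, assume $z\ge0$. Write $F(y)=3y-4y^3$.

- For $z\le1/3$, bound $q$ by the chord joining its upper constraints at $\pm1$. This chord is itself admissible, because its slope $4z/(1-z^2)^2$ lies between $0$ and the slope $4/(1+z)^3$ of the constraint at $-1$.
- For $1/3\le z\le1/2$, the upper bound follows from $q(z)=\frac23q(1)+\frac13q(3z-2)$. It is attained by $p(x)=F\big(1-\frac{1-x}{2(1-z)}\big)$.
- For $z\ge1/2$, the upper bound follows from $q(z)=3q\big(\frac{z-2}3\big)-2q(-1)$. It is attained by $p(x)=F\big(-1+\frac{3(1+x)}{2(1+z)}\big)$.

Elementary integration gives
$$L=4\ln(2+\sqrt3)-2\sqrt3\ln3+8\sqrt3\ln\tfrac43=5.448\ldots,$$
$$\frac12\int_{-1}^1\ln\kappa=2+\frac\pi{3\sqrt3}+7\ln3-12\ln2=1.977\ldots$$

For $r=0$, the proof of Lemma 1 gives $\beta=1$, so $\gamma_4(0)=L^2/(4\pi e)=0.869\ldots$. Since $e^{2h(\nu)}\le4$ for every $\nu$, formula (1) gives
$$\gamma_4(r)\le(1-r^2)\gamma_4(0)\le0.87(1-r^2).$$
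Taking $\nu$ uniform in (1) gives
$$\gamma_4(r)\ge(1-r^2)\,\frac{e^{1.977}}{\pi e}\ge0.84(1-r^2).$$
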